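\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\usepackage{cite}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\diag}{\operatorname{diag}}

{\theorembodyfont{\slshape}\newtheorem{theorem}{Theorem}[section]}
{\theorembodyfont{\slshape}\newtheorem{lemma}[theorem]{Lemma}}
{\theorembodyfont{\upshape}\newtheorem{problem}[theorem]{Problem}}
{\theorembodyfont{\upshape}\newtheorem{definition}[theorem]{Definition}}
{\theorembodyfont{\upshape}\newtheorem{remark}[theorem]{Remark}}

\title{\LARGE \bf
A Degree Threshold for Stable, Globally Convergent Rational Iterations in Quadratic Optimization with Polynomial Equality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nguyen, Lazar and Butler proposed a multiplier-free iteration for least-norm problems with nonlinear equality constraints, and asked how convergence to a global minimum can be guaranteed. This paper studies that question for all iterations given by one rational formula, or one quotient of analytic functions, in the iterate and the data. We ask for convergence to the global minimizer for almost all feasible data and initial points, the limit being a linearly stable fixed point at which the formula is defined. For polynomial constraints of degrees $d_1,\dots,d_m$, such an iteration without additional variables exists if and only if $d_1\cdots d_m\le2$. Adding multipliers or momentum does not move this threshold, but one additional variable of another kind always suffices. The existence results follow from a general criterion. Suppose that the limit state must be rational in the solution and the data. Then a nonempty subset of the finitely many real solutions of a parametrized polynomial system in $n$ unknowns can be computed in this way with $N\ge\max\{n,2\}$ states exactly when it is selected by $N$ strict polynomial inequalities. The constructed iterations are not claimed to be efficient.
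\end{abstract}

\section{INTRODUCTION}
Finding the point of least norm on a set $F(x)=0$ is a basic task in data fitting and in the control of electrical machines. Every equality constrained problem with a strictly convex quadratic cost takes this form after an affine change of variables. In real-time use one would like to solve it by repeating one fixed formula.

Newton's method on the Karush-Kuhn-Tucker (KKT) conditions is such a formula, with the multipliers as additional variables. Nguyen, Lazar and Butler~\cite{NLB} removed these variables by means of the update
\begin{equation}\label{eqn:nlb}
x^+=\alpha x+(1-\alpha)J^\dagger Jx-J^\dagger F(x),
\end{equation}
where $J$ is the Jacobian of $F$ and $J^\dagger=J^T(JJ^T)^{-1}$. They left two questions open: how to guarantee that the limit is a global minimum, and how to choose $\alpha$ for the fastest convergence.

This paper asks whether \emph{any} formula can give the first guarantee, and at what speed. The formula may depend on all the data and may be arbitrarily expensive. The presence of spurious KKT points does not settle the matter. For instance, every eigenvector is a fixed point of the power method, yet only the dominant one attracts.

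For root finding, the corresponding question was raised by Smale~\cite{Smale85}. McMullen~\cite{McMullen} proved that no rational iteration in one complex variable is generally convergent for polynomials of degree four or more. Doyle and McMullen~\cite{DM} determined what such iterations can compute. Shub and Smale~\cite{SS} showed that generally convergent methods exist once complex conjugation is allowed, and the Weierstrass method is shown not to be generally convergent in~\cite{RSS}. In these works every root is an acceptable answer. Optimization differs because one real solution must be selected among its algebraic conjugates. There are also topological obstructions to convergent dynamics~\cite{Milionis,Soleymani}. They rest on the shape of the solution set, which in our problem is almost always a single point.

In this paper, convergence is required for almost all feasible data and initial points, and the limit must be a linearly stable fixed point at which the formula is defined. Additional variables are called \emph{tied} if their limits are given by a formula in the solution, its multipliers and the data, as is the case for multipliers and momentum. Section~\ref{sec:probform} makes these terms precise. With $D$ the product of the degrees of the constraints, the results are as follows.
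\begin{itemize}
\item A rational iteration with $N\ge\max\{n,2\}$ states, whose limit state is rational in the solution and the data, can compute a given selection of real solutions if and only if $N$ strict inequalities describe that selection (Theorem~\ref{thm:criterion}).
\item With tied variables, or none, convergence to the global minimizer is possible exactly when $D\le2$. It can be superlinear exactly when $D=1$. With one untied variable it is possible for every $D$ (Theorem~\ref{thm:main}).
\item If $D\ge3$, every iteration with tied variables that is stable at global minimizers is also stable at arbitrarily bad local minimizers, for an open set of data (Theorem~\ref{thm:trap}).
\item Suppose that sign tests are allowed, provided they are strict at the limit, and that the variables remain tied. For one constraint of degree $d\ge4$ in $n>d$ variables, the number of states plus the number of tests per step must be at least $\binom nd-1$. For fixed $d$ this is asymptotic to the number of input coefficients (Theorem~\ref{thm:tests}).
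\end{itemize}

The negative results use no complexity assumption and already apply to plane cubics. Their proofs adapt two classical ideas of real algebraic geometry. One is that a set cannot be described by simultaneous inequalities if a wall of its boundary continues through its interior~\cite{AR}. The other is the counting of inequalities by sign characters, or fans~\cite{ABR}, whose best known algorithmic relative is Rabin's bound~\cite{Rabin}. What is added here is the link to attracting fixed points and, above all, the converse construction.

Section~\ref{sec:notation} fixes notation and Section~\ref{sec:probform} defines the problem and the class of iterations. Section~\ref{sec:results} contains the theorems and proofs. Section~\ref{sec:example} treats cubic forms and one fixed space curve, and Section~\ref{sec:conclusions} concludes.

\section{NOTATION}\label{sec:notation}
The 2-norm is $\|\cdot\|$, the entries of a vector $x$ are $x_i$, and $e_i$ is the $i$th unit vector. Iterates carry superscripts. We write $X\succ0$ if $X$ is positive definite. ``Almost every'' and ``null'' refer to Lebesgue measure. A statement holds for \emph{generic} $\theta\in\R^p$ if it holds outside the zero set of a nonzero polynomial. The field of real rational functions of $\theta$ is $K$.

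``Analytic'' means real analytic. A \emph{formula} is a quotient $T_1/T_0$, where the map $T_1$ and the scalar function $T_0\not\equiv0$ are analytic on the whole space. It is defined where $T_0\ne0$, and it is \emph{rational} if $T_1$ and $T_0$ are polynomial. We often use that an analytic function on a connected open set vanishes identically if its zero set is not null. Standard facts on semialgebraic sets can be found in~\cite{BCR}.

\section{PROBLEM FORMULATION}\label{sec:probform}
Fix $1\le m<n$ and positive integers $d_1,\dots,d_m$, and put $D=d_1\cdots d_m$.
\begin{problem}\label{prb:prob}
\[
\min_{x\in\R^n}\ \|x-q\|^2\quad\text{subject to}\quad F(x)=0,
\]
where $F_i$ is a real polynomial of degree at most $d_i$ for $i=1,\dots,m$.
\end{problem}

The \emph{data} $\theta\in\R^p$ consist of $q$ and the coefficients of $F$. They are \emph{feasible} if $F$ has a real zero. A translation gives the form $q=0$ used in~\cite{NLB}. The KKT conditions are
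\begin{equation}\label{eqn:kkt}
2(x-q)+J(x)^T\lambda=0,\qquad F(x)=0 .
\end{equation}
A solution is a \emph{regular minimizer} if $J$ has rank $m$ and $H=2I+\sum_i\lambda_i\nabla^2F_i(x)$ is positive definite on $\ker J$.

Let $w$ consist of $x$, $\lambda$ and the nonconstant coefficients of $F$. Equations~\eqref{eqn:kkt} express $q$ and the constant coefficients as polynomials in $w$. Hence all KKT triples $(x,\lambda,\theta)$ are parametrized by $w\in W:=\R^p$, and $\theta=\pi(w)$ for a polynomial map $\pi$. We need three standard facts.
\begin{enumerate}[(F1)]
\item For almost every feasible $\theta$, the Jacobian has rank $m$ at all feasible points, and the global minimizer is unique. The first claim is Sard's theorem. The second holds because the distance to a closed set is differentiable at almost every $q$.
\item At a regular minimizer the KKT matrix is nonsingular, so $\pi$ is a local analytic diffeomorphism there.
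\item Let $\theta^0$ be feasible and have finitely many global minimizers, all regular. For $\theta$ near $\theta^0$, every global minimizer lies on one of the analytic branches that (F2) provides through them. Indeed, as $\theta\to\theta^0$, global minimizers stay bounded and accumulate only at global minimizers for $\theta^0$, and their multipliers converge along with them.
\end{enumerate}

Let $\Gamma\subset W$ be the set where $x$ is a regular minimizer and the only global one. It is nonempty, as $F_i=x_i$ shows, and it is open by (F3). For $C\ge1$, let $\Omega_C\subset W$ be the set where $x$ is a regular minimizer and some feasible $x'$ with $\operatorname{rank}J(x')=m$ satisfies
\[
C\|x'-q\|<\|x-q\| .
\]
This set is open by the implicit function theorem.

An \emph{iteration with $N\ge n$ states} is a recursion
\[
s^{k+1}=T(s^k,\theta),\qquad s^k\in\R^N,
\]
where $T$ is a formula. The first $n$ states estimate $x$. A point $s$ is an \emph{attractor} for $\theta$ if $T$ is defined at $(s,\theta)$, $T(s,\theta)=s$, and $\nabla_sT(s,\theta)$ has spectral radius less than one. An attractor is the limit for an open set of initial points.

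\begin{definition}\label{def:global}
An iteration is \emph{globally convergent} if, for almost every feasible $\theta$ and almost every $s^0$, the sequence $s^k$ is defined and tends to an attractor whose first $n$ entries form a global minimizer.
\end{definition}

\begin{definition}\label{def:tied}
An iteration is \emph{locally convergent with tied variables}, or \emph{tied} for short, if there is a map $\xi$ such that
\begin{equation}\label{eqn:limit}
s=(x,\xi(x,\lambda,\theta))
\end{equation}
is an attractor for almost every feasible $\theta$ and some global minimizer $x$ with multiplier $\lambda$. Here $\xi$ is analytic on the whole space or, if $T$ is rational, it may instead be rational. The iteration is \emph{superlinear} if the spectral radius at these attractors is zero.
\end{definition}

For $N=n$, Definition~\ref{def:tied} says only that the global minimizer is an attractor. It thus covers~\eqref{eqn:nlb} with any formula for $\alpha$ that makes the global minimizer an attractor, and also every globally convergent iteration without additional variables. Newton's method for~\eqref{eqn:kkt} is tied, with $\xi=\lambda$, and superlinear. Stored iterates, stored gradients and momentum also have limits of the form~\eqref{eqn:limit}.

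\section{MAIN RESULTS}\label{sec:results}
We first show what tied iterations cannot do. We then construct an iteration which shows that the obstruction is the only one, and finally combine the two parts.

\subsection{Limits of tied iterations}
The first lemma is a form of Lyapunov's stability test.

\begin{lemma}\label{lem:schur}
There are polynomials $\Delta_1,\dots,\Delta_N$ such that a real $N\times N$ matrix $A$ has spectral radius less than one if and only if all $\Delta_j(A)>0$.
\end{lemma}
\begin{proof}
Let $c(A)$ be the determinant of the linear map $X\mapsto X-A^TXA$ on symmetric matrices. If $c(A)\ne0$, let $X$ solve $X-A^TXA=I$. By Cramer's rule, $Y=c(A)^2X$ is a polynomial in $A$ that vanishes when $c(A)=0$. The spectral radius is less than one if and only if $c(A)\ne0$ and $X\succ0$, that is, $Y\succ0$. Take the leading principal minors of $Y$.
\end{proof}

For a tied iteration, let $s(w)$ denote the point~\eqref{eqn:limit}, now for an arbitrary $w\in W$.

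\begin{lemma}\label{lem:signs}
For a tied iteration there are analytic functions $g_1,\dots,g_N$ on $W$ such that $s(w)$ is an attractor for $\pi(w)$ if and only if all $g_j(w)>0$. They are positive almost everywhere on $\Gamma$.
\end{lemma}
\begin{proof}
By (F2), $s(w)$ is an attractor for almost every $w\in\Gamma$. Clearing denominators gives an analytic $g_0\not\equiv0$ that is nonzero exactly where $s(w)$ and $T(s(w),\pi(w))$ are both defined. These two maps and $A(w)=\nabla_sT(s(w),\pi(w))$ become analytic when multiplied by a power of $g_0$.

The equation $T(s(w),\pi(w))=s(w)$ holds on a set that is not null. It therefore holds wherever $g_0\ne0$. Put $g_j=g_0^{2k}\Delta_j(A)$, with $k$ so large that $g_j$ is an analytic multiple of $g_0$.
\end{proof}

\begin{lemma}\label{lem:wall}
Let $I_1,I_2$ be nonempty open subintervals of an open interval $I_0$, and let $w:I_0\times(-1,1)\to W$ be analytic. Assume that
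\begin{enumerate}[(i)]
\item for each $a\in I_1$, $w(a,b)\in\Gamma$ for all small $b\neq0$;
\item for each $a\in I_2$, $w(a,b)\in\Gamma$ for all small $b<0$, and $w(a,b)\in\Omega_C$ for all small $b>0$.
\end{enumerate}
Then, for every tied iteration, $s(w)$ is an attractor on a nonempty open subset of $\Omega_C$.
\end{lemma}
\begin{proof}
The functions $g_j$ of Lemma~\ref{lem:signs} are nonnegative on $\Gamma$. Choose $\bar w$ at which none of them vanishes, and set
\[
G_j(a,b,c)=g_j\big((1-c)w(a,b)+c\bar w\big).
\]
This is analytic on a connected neighborhood of $I_0\times(-1,1)\times[0,1]$ and nonzero at $c=1$. Hence there is a least $k$ such that $\partial_c^kG_j(a,b,0)\not\equiv0$, and then a least $l=l_j$ such that
\[
\chi_j(a):=\partial_b^l\partial_c^kG_j(a,0,0)\not\equiv0 .
\]
Fix $a$ with all $\chi_j(a)\ne0$, then a small $b\ne0$, and then a small $c>0$. By Taylor's formula, $G_j(a,b,c)$ has the sign of $b^{l_j}\chi_j(a)$.

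Choose such an $a$ in $I_1$. Since $\Gamma$ is open, both signs of $b$ give points of $\Gamma$. Thus every $l_j$ is even. Now choose such an $a$ in $I_2$. Taking $b<0$ shows that all $\chi_j(a)>0$. Taking $b>0$ then gives a point of $\Omega_C$ at which, and hence near which, all $g_j$ are positive.
\end{proof}

\begin{theorem}\label{thm:trap}
Consider a tied iteration with any number of states. Assume that $D\ge3$, or that $D=2$ and the iteration is superlinear. Then for every $C\ge1$ there is a nonempty open set of data for which the iteration has an attractor at a local minimizer whose distance to $q$ is more than $C$ times the optimal distance.
\end{theorem}
\begin{proof}
By (F2) it suffices to find a nonempty open subset of $\Omega_C$ on which $s(w)$ is an attractor. After reordering the constraints there are three cases. In each we take $q=0$ and $x=e_1$, and every constraint not listed is $F_i=x_i$. Then $\ker J$ is spanned by $e_{m+1},\dots,e_n$, and $H=2I$ on it. So $e_1$ is a regular minimizer.

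\emph{Case $d_1\ge3$.} For $0<a<2$ and $|b|<1$, let
\[
F_1=(x_1-1)(\|x+ae_1\|^2-b).
\]
Here $\nabla F_1(e_1)=((1+a)^2-b)e_1\ne0$, so the multiplier, and with it $w(a,b)$, is analytic. On the part $x_1=1$ of the feasible set, the only nearest point is $e_1$. The second factor has no zero if $b<0$. If $b>0$, it gives a sphere of radius $\sqrt b$ about $-ae_1$. For small $b>0$, the Jacobian has rank $m$ at the point $x'=(\sqrt b-a)e_1$ of this sphere. Lemma~\ref{lem:wall} applies with $I_1=(1,2)$ and $I_2=(0,1/C)$.

\emph{Case $d_1,d_2\ge2$.} For the same $a$ and $b$, let $F_1=x_1^2-x_1$ and
\[
F_2=(x_2-a)^2+\sum_{i\ge3}x_i^2-b-(a^2-b)x_1 .
\]
The gradients at $e_1$ are $e_1$ and $(b-a^2)e_1-2ae_2$, so $w(a,b)$ is again analytic. On $x_1=1$ the only nearest point is $e_1$. The part $x_1=0$ is empty if $b<0$. If $b>0$, it is a sphere of radius $\sqrt b$ about $ae_2$, and the Jacobian has rank $m$ at $x'=(a-\sqrt b)e_2$. Lemma~\ref{lem:wall} applies with the same intervals.

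\emph{Case $d_1=2$, superlinear iteration.} In the proof of Lemma~\ref{lem:signs} we now have $A(w)^N=0$ almost everywhere on $\Gamma$, hence wherever $g_0\ne0$. So $s(w)$ is an attractor on a dense open subset of $W$. The set $\Omega_C$ is nonempty, as $F_1=x_1^2-x_1$ and $x'=0$ show.
\end{proof}

Next we allow branching. An iteration \emph{with $c$ tests} evaluates, at each step, a binary tree of depth at most $c$. Each inner node tests whether a scalar formula in $(s,\theta)$ is positive, and each leaf carries an update formula. An attractor is now a point at which all tests on its path are defined and nonzero, and which is an attractor of the formula at its leaf. Definitions~\ref{def:global} and~\ref{def:tied} are unchanged, with a rational $\xi$ allowed if all formulas are rational.

\begin{theorem}\label{thm:tests}
A tied, globally convergent iteration with $N$ states and $c$ tests satisfies $N+c\ge B$, where
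\begin{enumerate}[(i)]
\item $B=\binom nd-1$ if $m=1$ and $4\le d=d_1<n$;
\item $B=\binom{m-1}2-1$ if $m\ge4$ and all $d_i=2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first give data with exactly $B+1$ global minimizers, all regular. In case (i) take $q=0$ and $F_1=\|x\|^2-d-R(x)$, where
\[
R(x)=\sum_i(x_i^2-x_i)^2+\Big(\sum_ix_i-d\Big)^2 .
\]
The minimizers are the binary vectors with $d$ ones. At each of them $\lambda_1=-1$ and $H=\nabla^2R\succ0$. In case (ii) take $q=\frac12\sum_{i<m}e_i$, $F_i=x_i^2-x_i$ for $i<m$, and
\[
F_m=x_m-1-\Big(\sum_{i<m}x_i-2\Big)^2 .
\]
The minimizers are $e_i+e_j+e_m$ with $i<j<m$. At each of them $\lambda_m=-2$, and $H=2I$ on $\ker J$.

Let $v_0(\theta),\dots,v_B(\theta)$ be the costs on the branches through these points. The derivative of $v_i$ with respect to the coefficient of a monomial in $F_m$ is $\lambda_m$ times the value of that monomial. For each minimizer, some squarefree monomial of degree $d_m$ equals one there and zero at the other minimizers. So the differentials of the $v_i$ are independent.

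By (F2), the functions $z_i=v_i-v_0$, $1\le i\le B$, extend to analytic coordinates $z_1,\dots,z_p$ on $W$, centered at minimizer number $0$. By (F3), a nearby point lies in $\Gamma$ if $z_1,\dots,z_B>0$. Its $x$ is not globally optimal if one of these is negative.

Consider the leaves at which $s(w)$ is an attractor for a non-null set of $w\in\Gamma$. For each of them, the proof of Lemma~\ref{lem:signs} gives $N$ analytic functions. Append the tests on the path, with the appropriate signs and multiplied by even powers of their denominators. We obtain finitely many lists, each of at most $N+c$ nonzero analytic functions. If all members of one list are positive, then $s(w)$ is an attractor. At almost every $w\in\Gamma$ some list is positive.

For $\sigma\in\{\pm1\}^B$, let $w_\sigma$ have coordinates $z_i=\sigma_i\tau^{M^i}$, where $\sigma_i=1$ for $i>B$. Take a large integer $M$ and then a small $\tau>0$. Each listed function is then dominated at all $w_\sigma$ by one monomial of its Taylor series, namely the lexicographically least one, reading the exponents from $z_p$ down to $z_1$. In particular it does not vanish at these points. So some list is positive at $w_{(1,\dots,1)}\in\Gamma$.

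The sign at $w_\sigma$ of each member of that list is a group homomorphism $\{\pm1\}^B\to\{\pm1\}$. If $N+c<B$, their common kernel contains some $\sigma\ne(1,\dots,1)$. Near this $w_\sigma$, the point $s(w)$ is an attractor and $x$ is not globally optimal. By (F2), this contradicts global convergence.
\end{proof}

\subsection{Proposed iteration}
The construction has one search variable $\phi$, which drifts around a circle, and variables $y=(y_2,\dots,y_N)$, where $N\ge2$. The candidate solutions are the zeros of a function $f(\phi)$. At a candidate that satisfies the required inequalities, the drift stops. At any other, $y$ leaves the origin and opens a way around the obstacle. The point is that one formula does both, without testing any sign.

Let $f,g_2,\dots,g_N$ be real trigonometric polynomials of period $2\pi$. Assume that they and their first three derivatives are bounded by one in absolute value. Assume also that, for some $0<\rho\le10^{-3}$,
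\begin{equation}\label{eqn:rho}
|f|\le\rho\ \Longrightarrow\ |f'|\ge\rho\text{ and }|g_j|\ge\rho\text{ for all }j .
\end{equation}
A zero of $f$ is \emph{good} if $f'>0$ and all $g_j>0$ there. Put $\delta=\rho^9$, $\eta=\delta^8$, $r=\|y\|^2$, and
\begin{align*}
\mu_j&=\delta(\delta g_j-2f),\qquad \beta=ff'+\rho^3,\\
V&=\tfrac12\sum_j\mu_jy_j^2-\tfrac14\beta r^2+\tfrac16r^3,\\
\Phi&=\int_0^\phi f(\delta-f)+\delta V .
\end{align*}
Then $\partial V/\partial y_j=\kappa_jy_j$ with $\kappa_j=\mu_j-\beta r+r^2$, and
\begin{equation}\label{eqn:Phiphi}
\Phi_\phi=f(\delta-f)+\delta\Big(\tfrac12\sum_j\mu_j'y_j^2-\tfrac14\beta'r^2\Big).
\end{equation}
The proposed iteration on $\R\times\R^{N-1}$ is
\begin{equation}\label{eqn:iter}
\begin{aligned}
\phi^+&=\phi-2\arctan(\eta\Phi_\phi),\\
y_j^+&=\Big(1-\frac{\kappa_j}{100(1+r^2)}\Big)y_j .
\end{aligned}
\end{equation}
It is rational in $t=\tan(\phi/2)$ and $y$, since $\Phi_\phi$ and $\kappa_j$ are, and
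\begin{equation}\label{eqn:rational}
t^+=\frac{t-\eta\Phi_\phi}{1+t\eta\Phi_\phi}.
\end{equation}

We use two published results.
\begin{enumerate}[(R1)]
\item Let $\Phi$ be analytic and $c_1,c_2>0$. A bounded sequence converges if $\Phi(s^k)-\Phi(s^{k+1})\ge c_1\|s^{k+1}-s^k\|^2$ and $\|\nabla\Phi(s^k)\|\le c_2\|s^{k+1}-s^k\|$ for all $k$~\cite[Thm.~3.2]{AMA}.
\item Let a smooth map have a fixed point at which its Jacobian is invertible and has an eigenvalue of modulus greater than one. Then the fixed point has an open neighborhood such that the points whose forward orbits stay in it form a null set. This follows from the center-stable manifold theorem~\cite[Thm.~III.7]{Shub}. Its use for avoiding saddles follows~\cite{Lee}.
\end{enumerate}

\begin{lemma}\label{lem:dyn}
Suppose that $f$ has a good zero. Then $(\phi^*,0)$ is an attractor of~\eqref{eqn:iter} for every good zero $\phi^*$, and almost every orbit converges to such a point. Moreover, preimages of null sets under~\eqref{eqn:iter} are null.
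\end{lemma}
\begin{proof}
We have $|\mu_j|,|\mu_j'|,|\mu_j''|\le3\delta$, $|\beta|\le1.01$, $|\beta'|\le2$ and $|\beta''|\le4$.

\emph{Step 1: descent.} Since $|\kappa_j|\le2(1+r^2)$, the factors multiplying $y_j$ in~\eqref{eqn:iter} lie in $[0.98,1.02]$. For $r\ge2$ we have $\kappa_j\ge(1+r^2)/3$. Hence every orbit enters the convex set $\cC=\{r\le3\}$ and stays there, and all critical points of $\Phi$ have $r<2$. In Steps 1 and 2 we may thus assume that the orbit starts in $\cC$.

The $y$-block of the Hessian of $V$ is
\begin{equation}\label{eqn:Vyy}
V_{yy}=\diag(\kappa_j)+2(2r-\beta)yy^T .
\end{equation}
On $\cC$ the blocks $V_{\phi\phi}$, $V_{\phi y}$, $V_{yy}$ have norms at most $10$, $11$, $55$, so $\|\nabla^2V\|\le66$. Also $|(f(\delta-f))'|\le3$ and $|\Phi_\phi|\le2$. Let $v=(v_\phi,v_y)$ be the step taken by~\eqref{eqn:iter}. Then
\begin{equation}\label{eqn:step}
\eta|\Phi_\phi|\le|v_\phi|\le2\eta|\Phi_\phi|\le4\eta
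\end{equation}
and $\nabla_y\Phi=-100\delta(1+r^2)v_y$. It follows that $\|\nabla\Phi\|\le\|v\|/\eta$, and Taylor's formula gives
\begin{align}
\Phi^+-\Phi&\le-\frac{v_\phi^2}{2\eta}-100\delta\|v_y\|^2+\tfrac32v_\phi^2+33\delta\|v\|^2\nonumber\\
&\le-\delta\|v\|^2 .\label{eqn:descent}
\end{align}

\emph{Step 2: every orbit converges.} By~\eqref{eqn:rho}, the maximum of $|f|$ exceeds $\rho$. So $|f|\ge\rho/2$ on an interval of length $\rho$, and
\[
\int_0^{2\pi}f(\delta-f)\le2\pi\delta-\rho^3/4<0 .
\]
Thus $\Phi\to+\infty$ on $\cC$ as $\phi\to-\infty$. By~\eqref{eqn:descent}, $\phi^k$ is bounded below.

For an upper bound, take a good zero $\phi^*$ far to the right of $\phi^0$. By~\eqref{eqn:rho}, $f$ increases from $-\rho$ to $\rho$ on an interval around $\phi^*$, with $f'\ge\rho$ and $g_j\ge\rho$ there. Let $a_1<a_2<a_3<a_4$ be the points of this interval where $f$ equals
\[
-\rho,\quad-\rho^2,\quad\delta\rho/8,\quad\delta\rho/4 .
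\]
Then $a_2-a_1\ge\rho/2$ and $a_4-a_3>4\eta$. On $[a_1,a_4]$ we have $\mu_j\ge\delta^2\rho/2\ge2\delta^3$. On $[a_1,a_2]$ we also have $\beta\le0$.

Suppose that the orbit passes $a_4$. Consider its iterates before it first does so and after its last previous visit to $\phi<a_1$. They lie in $[a_1,a_4]$. By~\eqref{eqn:step}, the first $M=\lfloor\rho/(8\eta)\rfloor\ge\delta^{-7}$ of them lie in $[a_1,a_2]$. There $\kappa_j\ge2\delta^3$, so $r^+\le(1-\delta^3/500)r$. After these $M$ steps,
\[
r\le\frac{3}{1+M\delta^3/500}\le1500\,\delta^4\le\delta^3 .
\]
From then on $\kappa_j\ge2\delta^3-1.01r>0$, so $r\le\delta^3$ persists. The last of the iterates lies in $[a_3,a_4]$, where~\eqref{eqn:Phiphi} gives
\[
\Phi_\phi\ge\delta^2\rho/16-\delta^4>0 .
\]
Its step is therefore to the left, a contradiction.

So the orbit is bounded, and it converges by (R1). Its limit is a fixed point of~\eqref{eqn:iter}, hence a critical point of $\Phi$.

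\emph{Step 3: critical points.} We show that a critical point with positive semidefinite Hessian has the form $(\phi^*,0)$ with $\phi^*$ a good zero.

Suppose first that $y\ne0$. Since all $\kappa_jy_j=0$, equation~\eqref{eqn:Vyy} gives $y^TV_{yy}y=2(2r-\beta)r^2$. Hence $\beta/2\le r<2$. If $|f|\ge\rho^4$, then~\eqref{eqn:Phiphi} gives $\Phi_\phi\le-\rho^8/2+3\delta<0$. If $|f|<\rho^4$, then $\beta\ge\rho^3/2$ and $\beta'=f'^2+ff''\ge\rho^2/2$, so
\[
\Phi_\phi\le\frac{\delta^2}4+\delta\Big(3\delta-\frac{\rho^8}{128}\Big)=\delta\rho^8\Big(\frac{13\rho}4-\frac1{128}\Big)<0 .
\]
Both cases contradict $\Phi_\phi=0$.

So $y=0$ and $f\in\{0,\delta\}$. The Hessian is then diagonal, with entries $f'(\delta-2f)$ and $\delta\mu_j$. If $f=\delta$, then $\mu_2=\delta^2(g_2-2)<0$. If $f=0$, the entries are $\delta f'$ and $\delta^3g_j$. They are nonzero by~\eqref{eqn:rho}, and all are positive exactly when the zero is good.

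\emph{Step 4: the exceptional set.} At a critical point, the Jacobian of~\eqref{eqn:iter} is $I-\Lambda\nabla^2\Phi$, where
\[
\Lambda=\diag\Big(2\eta,\ \frac{I_{N-1}}{100\delta(1+r^2)}\Big).
\]
It is invertible, because $\|\Lambda\nabla^2\Phi\|\le6\eta+0.66<1$. The analytic map~\eqref{eqn:iter} is therefore a local diffeomorphism outside a null set, so preimages of null sets are null.

At $(\phi^*,0)$ with $\phi^*$ good, the eigenvalues are $1-2\eta\delta f'$ and $1-\delta^2g_j/100$. They lie in $(0,1)$. At every other critical point, $\Lambda^{1/2}\nabla^2\Phi\,\Lambda^{1/2}$ has a negative eigenvalue by Step 3, so the Jacobian has an eigenvalue greater than one. Cover these other critical points by countably many neighborhoods from (R2). An orbit converging to one of them eventually stays in one neighborhood. Its initial point thus lies in a countable union of iterated preimages of null sets.
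\end{proof}

The next lemma lets us choose the small parameters rationally in the data.

\begin{lemma}\label{lem:choice}
Suppose that a semialgebraic condition on $(\theta,\varepsilon)$ holds, for each generic $\theta$, for all sufficiently small $\varepsilon>0$. Then there is $\varepsilon\in K$ such that, for generic $\theta$, $\varepsilon(\theta)>0$ and the condition holds at $(\theta,\varepsilon(\theta))$.
\end{lemma}
\begin{proof}
Let $\varepsilon_0(\theta)$ be the largest number in $(0,1]$ such that the condition holds on $(0,\varepsilon_0)$. This function is semialgebraic and positive, so for generic $\theta$ it satisfies an equation $1+\sum_{i=1}^kc_i\varepsilon_0^i=0$ with $c_i\in K$. Cauchy's root bound gives $1/\varepsilon_0\le1+\max_i|c_i|$. Take $\varepsilon=1/(3+\sum_ic_i^2)$.
\end{proof}

Now consider any polynomial system in $x\in\R^n$ with coefficients in $K$ that has finitely many complex solutions for generic $\theta$. We call its real solution sets $Z_\theta$ a \emph{finite family}. By the primitive element theorem, after a constant linear change of coordinates we have, for generic $\theta$,
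\begin{equation}\label{eqn:shape}
Z_\theta=\{h(t):t\in\R,\ f_0(t)=0\},
\end{equation}
where $f_0\in K[t]$ is squarefree, $h\in K[t]^n$ and $h_1=t$.

\begin{theorem}\label{thm:criterion}
Let $Z_\theta\subset\R^n$ be a finite family. Let $\Theta\subseteq\R^p$, let $\emptyset\ne S_\theta\subseteq Z_\theta$ for $\theta\in\Theta$, and let $N\ge\max\{n,2\}$. The following are equivalent.
\begin{enumerate}[(i)]
\item There are a rational iteration with $N$ states and a rational map $\xi$ such that, for almost every $\theta\in\Theta$, the points $(x,\xi(x,\theta))$ with $x\in S_\theta$ are attractors, and almost every orbit converges to one of them.
\item There are polynomials $\gamma_1,\dots,\gamma_N$ in $(x,\theta)$ such that, for almost every $\theta\in\Theta$,
\[
S_\theta=\{x\in Z_\theta:\gamma_1>0,\dots,\gamma_N>0\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\Theta$ is not null. By~\eqref{eqn:shape}, and since denominators can be cleared by squares, we may regard the $\gamma_j$ as elements of $K[t]$. Let $f_*$ be an irreducible factor of $f_0$. For generic $\theta$, an element of $K[t]$ vanishes at all roots of $f_*$ if it is divisible by $f_*$, and at none of them otherwise.

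(i)$\Rightarrow$(ii). If the roots of $f_*$ contribute to $S_\theta$ only for a null set of $\theta$, put $\gamma_j\equiv-1$ modulo $f_*$. Otherwise, substitute $s=(h,\xi(h,\theta))$. By the observation above, the denominators of $\xi$ and $T$ are nonzero in the field $K[t]/(f_*)$, and $T(s,\theta)=s$ holds in this field. Put $\gamma_j\equiv\Delta_j(\nabla_sT)$ modulo $f_*$.

By Lemma~\ref{lem:schur}, for generic $\theta$ a real root of $f_*$ then gives an attractor exactly when all $\gamma_j>0$. An attractor is the limit for an open set of initial points. So by (i), for almost every $\theta\in\Theta$, this happens exactly for the roots that belong to $S_\theta$. The Chinese remainder theorem combines the choices for the different factors.

(ii)$\Rightarrow$(i). Delete from $f_0$ every factor that divides some $\gamma_j$. This does not change $S_\theta$ for almost every $\theta\in\Theta$, and $f_0$ still has positive degree.

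We first turn $\gamma_1>0$ into a condition on a derivative. By adding a multiple of $f_0$, make $\deg\gamma_1$ odd. Write $f_0'\gamma_1=\nu\omega^2$ with $\nu,\omega\in K[t]$ and $\nu$ squarefree. Both $\nu$ and $\omega$ are coprime to $f_0$. Hence $f_1=\nu f_0$ is squarefree. Its degree is congruent to $2\deg f_0-1+\deg\gamma_1$ modulo two, so it is even. At the roots of $f_0$,
\[
f_1'=\nu f_0'=(f_0'/\omega)^2\gamma_1 .
\]
For $j\ge2$, add a multiple of $f_0$ to $\gamma_j$ so that $\gamma_j\equiv-1$ modulo $\nu$. Since $N\ge2$, this excludes the new roots. For almost every $\theta\in\Theta$, the set $S_\theta$ now corresponds to the real roots of $f_1$ with $f_1'>0$ and $\gamma_2,\dots,\gamma_N>0$.

Substitute $t=\tan(\phi/2)$ and put
\[
f=\frac{\varepsilon f_1}{(1+t^2)^{(\deg f_1)/2}},\qquad g_j=\frac{\varepsilon\gamma_j}{(1+t^2)^{\deg\gamma_j}}.
\]
These are trigonometric polynomials with coefficients in $K$. By Lemma~\ref{lem:choice}, choose a generically positive $\varepsilon\in K$ so that they and their first three derivatives are bounded by one. For generic $\theta$, the function $f$ does not vanish where $t=\infty$, its zeros are simple, and no $g_j$ vanishes at them. By compactness, \eqref{eqn:rho} holds for all small $\rho>0$. This is a semialgebraic condition, so Lemma~\ref{lem:choice} gives a suitable $\rho\in K$.

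With these choices, \eqref{eqn:iter} and~\eqref{eqn:rational} define a rational map of $(t,y,\theta)$. For almost every $\theta\in\Theta$, the good zeros correspond to $S_\theta$, and the map is defined at the corresponding points. By the last statement of Lemma~\ref{lem:dyn}, almost every orbit avoids $t=\infty$. So Lemma~\ref{lem:dyn} gives the required convergence in the coordinates $(t,y)$. Finally conjugate by
\[
(t,y)\mapsto(h(t),0)+(0,y)\in\R^N .
\]
Since $h_1=t$, this is a polynomial automorphism over $K$. We obtain (i) with $\xi=0$.
\end{proof}

\subsection{Classification}
By (F2), the image of $\pi$ has interior points. So the field $L$ of rational functions of $w$ is a finite extension of $K$. It is generated by $x$, because $\lambda=-2(JJ^T)^{-1}J(x-q)$. The image under $\pi$ of a proper algebraic subset has dimension less than $p$. Hence a nonzero element of $L$ is defined and nonzero at all KKT points of a generic $\theta$. In particular, the KKT points form a finite family~\eqref{eqn:shape} with $L=K[t]/(f_0)$ and $f_0$ irreducible.

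\begin{theorem}\label{thm:main}
The following statements hold for Problem~\ref{prb:prob}.
\begin{enumerate}[(i)]
\item A tied, globally convergent iteration exists if and only if $D\le2$. It can then be chosen rational, with $N=n$.
\item A tied, globally convergent, superlinear iteration exists if and only if $D=1$.
\item For every $D$ there is a globally convergent rational iteration with $N=n+1$.
\item For every $D$ there is a rational iteration with $N=n$ that converges to a regular local minimizer, for almost every feasible $\theta$ and almost every initial point.
\end{enumerate}
\end{theorem}
\begin{proof}
Necessity in (i) and (ii) is Theorem~\ref{thm:trap}. If $D=1$, let $T(x,\theta)$ be the projection of $q$ onto the affine feasible set. This is rational in $\theta$ and independent of $x$, which proves (ii) and the case $D=1$ of (i).

For an orthogonal projector $\Pi$, the matrix $H$ is positive definite on the range of $\Pi$ exactly when
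\begin{equation}\label{eqn:pd}
\Pi H\Pi+I-\Pi\succ0 .
\end{equation}
Below, $\Pi$ is rational in $(x,\theta)$, so the leading minors turn~\eqref{eqn:pd} into $n$ polynomial inequalities. The determinant in~\eqref{eqn:pd} is nonzero for $\lambda=0$. It is therefore nonzero at all KKT points of a generic $\theta$.

For (iv), let $\Pi$ project onto $\ker J$. Then~\eqref{eqn:pd} selects the regular minimizers. For almost every feasible $\theta$ they include the global minimizer, by (F1) and the second-order necessary condition. Apply Theorem~\ref{thm:criterion}.

For $D=2$, let $F_1$ be the quadratic constraint. Let $\Pi$ project onto the common kernel $E$ of the linear parts of $F_2,\dots,F_m$, with $E=\R^n$ if $m=1$. Then~\eqref{eqn:pd} selects the global minimizer for almost every feasible $\theta$. This is Mor\'e's optimality condition~\cite{More}, and we recall the argument. If $x$ is a KKT point and $x+v$ is feasible, then $v\in E$ and
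\[
\|x+v-q\|^2-\|x-q\|^2=\tfrac12v^THv .
\]
So~\eqref{eqn:pd} is sufficient. Conversely, for almost every $\theta$, the vectors $v\in E$ with $\nabla F_1(x)^Tv\ne0$ and $v^T\nabla^2F_1v\ne0$ are dense in $E$. For each of them, $x+\tau v$ is feasible for some $\tau\ne0$. Global optimality thus forces $H$ to be positive semidefinite on $E$, and the determinant in~\eqref{eqn:pd} is nonzero. Theorem~\ref{thm:criterion} completes the proof of (i).

For (iii), let $S_\theta$ be the set of globally optimal KKT points. By quantifier elimination it is described by a Boolean combination of sign conditions. Since $f_0$ is irreducible, for generic $\theta$ we can write
\[
S_\theta=\bigcup_i\{h(t):f_0=0,\ \gamma_{i1}>0,\dots,\gamma_{ik}>0\}
\]
with finitely many nonzero $\gamma_{ij}\in L$. The $K$-algebra
\[
\prod_iL[z_1,\dots,z_k]/(z_1^2-\gamma_{i1},\dots,z_k^2-\gamma_{ik})
\]
is a finite product of finite field extensions of $K$. As $K$ has characteristic zero, it is isomorphic to $K[z]/(\tilde f)$ with $\tilde f$ squarefree. Let $\tilde h\in K[z]^n$ represent $x$ in it.

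The isomorphism specializes to generic $\theta$. Real roots of $\tilde f$ then correspond to real solutions of one of the systems $f_0=0$, $z_j^2=\gamma_{ij}$. Hence $\tilde h$ maps the real roots of $\tilde f$ onto $S_\theta$. Apply Theorem~\ref{thm:criterion}, with all $\gamma_j=1$, to the finite family $\{(\tilde h(z),z):\tilde f(z)=0\}$ in $\R^{n+1}$.
\end{proof}

\begin{remark}\label{rem:singular}
The requirement that the limit be an attractor cannot be dropped from (i). Apply the construction to the finite family of points $(\tilde h_1(z),z,0,\dots,0)\in\R^n$, and conjugate the resulting iteration by
\[
(t,y)\mapsto h(t)+(0,f_0(t)y).
\]
This map is invertible where $f_0(t)\ne0$, and almost every orbit stays there by Lemma~\ref{lem:dyn}. We obtain, for every $D$, a rational map of $\R^n$ whose orbits tend to the global minimizer for almost all feasible data and initial points. The additional variable is now hidden in the direction of approach.
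\end{remark}

\begin{remark}
The negative results do not cover randomized or time-varying rules, or tests that become equalities at the limit. The positive results rely on elimination, and their formulas may be exponentially large.
\end{remark}

In summary, the stability of a fixed point amounts to $N$ inequalities, and any $N$ inequalities can be realized in this way. For $D\ge3$, global optimality is not a finite conjunction of such inequalities. The variable $z$ in (iii) helps because its being real certifies global optimality.

\section{EXAMPLES}\label{sec:example}
The obstruction also occurs in much smaller families of problems. In the two examples below, $\theta$ ranges over the smaller family, and Definitions~\ref{def:global} and~\ref{def:tied} are read accordingly. Lemmas~\ref{lem:signs} and~\ref{lem:wall} remain valid. Their proofs use only (F2), (F3), and the fact that $W$ is a convex open set of analytic coordinates for an open set of KKT triples.

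\subsection{Homogeneous constraints and the power method}
Both applications in~\cite{NLB}, ellipse fitting and torque control, minimize $\|x\|^2$ subject to $x^TQx=1$ with $Q$ symmetric. The KKT points are scaled eigenvectors. For generic $Q$ the global minimizers are those with
\[
I-\|x\|^2Q+xx^T\succ0 .
\]
So Theorem~\ref{thm:criterion} gives a globally convergent iteration, as one expects from the shifted power method.

Now replace the constraint by $\Psi(x)=1$, where $\Psi$ is a cubic form in $n\ge3$ variables and $\theta$ lists its coefficients. This is the best rank-one approximation problem for a symmetric tensor, for which shifted power methods are used as local solvers~\cite{KM}. We show that no tied iteration is globally convergent for it.

The KKT conditions read $\nabla\Psi(x)=3x/\|x\|^2$ and $\lambda=-2\|x\|^2/3$. For $x_1>0$ they determine the coefficients of $x_1^2x_j$, $j=1,\dots,n$, analytically from $x$ and the other coefficients. Thus $W$ can be taken to be a half-space. For $1/2<a<2$ and $|b|<1$, let
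\[
\Psi=x_1^3+(1+b)\,\frac{3a^2x_2(x_2^2+x_3^2)-x_2^3}{2a^3}.
\]
The point $e_1$ is a regular minimizer. On the circle $x_2^2+x_3^2=1$ the fraction equals
\[
1-\frac{(x_2-a)^2(x_2+2a)}{2a^3}.
\]
Its maximum $M(a)$ is $1$ for $a\le1$ and less than $1$ for $a>1$. If $(1+b)M(a)<1$, then $e_1$ is the only maximizer of $\Psi$ on the unit sphere, hence the only global minimizer. If $(1+b)M(a)>1$, it is not a global minimizer. Lemma~\ref{lem:wall} applies with $I_1=(1,2)$, $I_2=(1/2,1)$ and $C=1$.

\subsection{Projection onto one fixed space curve}
In control applications the constraints are often fixed, and only a reference changes. Consider the smooth connected curve
\[
F_1=x_2-x_1^2=0,\qquad F_2=x_3-x_2-x_2^2=0
\]
in $\R^3$, with data $\theta=q$. We show that no tied iteration is globally convergent, even if it is designed for this curve alone.

The KKT triples are parametrized by $w=(x_1,\lambda)\in\R^3$. For $x=0$, the multipliers correspond linearly and bijectively to the points $q=(0,q_2,q_3)$. For such $q$, and for a point of the curve with $u=x_1^2$,
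\[
\|x-q\|^2-\|q\|^2=u\,P(u),
\]
where
\[
P(u)=u^3+2u^2+(2-2q_3)u+1-2q_2-2q_3 .
\]
So the origin is a regular minimizer if $P(0)>0$, and the only global one if $P>0$ on $[0,\infty)$. Comparing coefficients, we can choose $q_2$ and $q_3$ as polynomials in $(a,b)$ such that
\[
P(u)=(u-a)^2(u+2+2a)-b .
\]
If $-1<a<0$, then $P>0$ on $[0,\infty)$ for all small $|b|$. If $0<a<1$, the same holds for $b<0$, while $P(0)>0>P(a)$ for small $b>0$. Lemma~\ref{lem:wall} applies with $I_0=(-1,1)$, $I_1=(-1,0)$, $I_2=(0,1)$ and $C=1$. Hence every tied iteration has an attractor at a wrong point of the curve for an open set of references $q$.

\section{CONCLUSIONS}\label{sec:conclusions}
For polynomial constraints, this paper determined when one fixed formula can converge almost everywhere to the global minimizer as a linearly stable fixed point. With no additional variables, or only tied ones, this is possible exactly when at most one constraint is nonlinear and that constraint is quadratic. In that nonlinear case the convergence cannot also be superlinear. One untied variable removes the restriction on the degrees. The underlying criterion equates the number of states of a rational iteration with the number of inequalities that select its limits.

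Two questions remain. One is whether Theorem~\ref{thm:criterion} extends to a single state. The other is whether the bounds of Theorem~\ref{thm:tests} are attained up to a constant factor.

\end{document}
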